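# When Can Knowledge of Mechanisms Generalize Experimental Results? A Complete Answer for Binary Outcomes with Independent Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when knowledge of a mechanism allows trial results to be carried to a population in which only the untreated outcome is observed. A mechanism is any known function of finitely many independent, unobserved, finite-valued causes. Their distributions are unknown, a known subset of them may differ between populations, and identification is required for almost all parameter values. For a binary outcome whose baseline risk can vary, we prove that the target effect is identified either by two trials or by no number of trials. The first case occurs exactly when the differences between populations pass through a binary *bottleneck*. We also show that: (i) one trial suffices exactly when one of eight effect measures is invariant; (ii) a trial identifies its own probabilities of causation exactly when a response type is absent or one of three independence relations holds; and (iii) when the baseline has $m$ categories, an effect identified by any number of trials is identified by $N(m)+1$ of them, where $N(m)=m2^{m-1}-2(m-1)$. For identification up to finitely many values, $N(m)$ is the exact worst case.

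## 1 Introduction

For non-parametric causal models, the problem of generalizing a trial has a complete solution: given a selection diagram, an algorithm returns a transport formula or shows that none exists (Bareinboim and Pearl, 2013; Pearl and Bareinboim, 2014). Investigators often know more than a diagram, for instance that either of two processes suffices for death. Building on Huitfeldt et al. (2018), Cinelli and Pearl (2021) showed that such knowledge can license transport that the diagram forbids. If it makes the probabilities of sufficiency invariant, then two trials and the target's baseline risk identify the target effect. They left open how to carry out such an analysis for a general mechanism.

Other work also proceeds from sufficient conditions. Wu and Mao (2025) assume the same invariance for outcomes with $m$ categories and obtain identification from $m$ trials. Proxy methods derive linear formulas from a latent variable with few states (Miao et al., 2018; Iglesias-Alonso et al., 2025). Huitfeldt et al. (2021), following Sheps (1958), give mechanisms that stabilize the risk ratio or the survival ratio, and use non-collapsibility to exclude the odds ratio. These results do not say whether other mechanisms support other formulas, or whether more trials would succeed where two fail.

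In this paper we answer those questions for known functions of independent, finite-valued causes with unknown distributions, when the same causes may differ in every population. For a binary outcome with varying baseline risk, we prove that the two-trial formula of Cinelli and Pearl is *complete*: if any number of trials identifies the target effect, that formula does. We characterize the mechanisms for which this happens and give a test that decides the question. The class is strictly larger than the one their assumption describes.

Within the same model, we then: (i) list all effect measures that allow transport of a binary outcome from one trial; (ii) list all ways in which one trial can identify its probabilities of causation; and (iii) determine, for a baseline with any finite number of categories, how many trials can ever be needed for identification up to finitely many values, with at most one more for point identification. That number depends on the categories alone, however large the mechanism.

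The proofs rest on factoring probabilities as polynomials in the distributions of the causes. Garrabrant (2021) used this idea to characterize conditional independence among functions of independent variables (see also Garrabrant et al., 2024). His theorem decides whether probabilities of sufficiency are invariant. It does not decide transport, which can hold without that invariance, as the next section shows.

## 2 Motivating example

### Russian Roulette with a rescue service

In the example of Cinelli and Pearl, a person dies ($Y=1$) through poor health ($H=1$), or by playing Russian Roulette ($X=1$) with bad luck ($B=1$). Now add a rescue service that reaches some people in time ($C=1$), whatever threatens them:

$$Y=\big(H\vee(X\wedge B)\big)\wedge\neg C. \tag{1}$$

The three causes are independent. Health differs between cities, while $P(B=1)=1/6$ and $P(C=1)=2/5$ everywhere. The analyst does not know these two numbers. Write $Y_x$ for the potential outcomes, $p_x=P(Y_x=1)$, and $S$ for the city.

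Cinelli and Pearl meet equation (1) in their footnote 13 and observe that it breaks their assumption $Y_1\perp\!\!\!\perp S\mid Y_0$. Nevertheless, every city satisfies

$$p_1=\tfrac56\,p_0+\tfrac1{10}.$$

Suppose a trial in Los Angeles finds $(p_0,p_1)=(6\%,15\%)$ and one in Chicago finds $(18\%,25\%)$. Their formula interpolates between these points. For New York, with baseline risk $12\%$, it correctly predicts $20\%$.

The probabilities of causation are a different matter. Solving the same two equations under the invariance assumption gives $P(Y_1=0\mid Y_0=1)=1/15$, as though the game saved one in fifteen of those who would otherwise die. It saves nobody. Further trials cannot expose the error, because they all fall on the same line.

### An impossibility that survives more trials

Now let the rescue rate $\rho$ also differ between cities. Then $p_1=\frac56p_0+\frac16(1-\rho)$. New York's baseline is compatible with every $\rho$ between $0$ and $0.88$, so its risk under treatment can lie anywhere between $12\%$ and $26.7\%$. Trials elsewhere cannot narrow this range.

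We will see that every mechanism with a binary outcome and varying baseline risk behaves like one of these two.

## 3 Generalizing from a structural model

### The model

A *mechanism* consists of finitely many mutually independent, unobserved causes with finite ranges, together with known functions

$$Y_0=f_0(B,H),\qquad Y_1=f_1(B,H).$$

The vector $B$ collects the *shared* causes. Their distributions, denoted by $\beta$, are the same in every population. The vector $H$ collects the *local* causes, those that receive a selection node. Their distributions, denoted by $\eta$, may differ between populations. All these distributions are unknown and unrestricted, except that every value has positive probability.

This description also covers partial knowledge. Take a structural causal model with finite-valued variables, in which the response function of each variable is known to belong to some set, such as the monotone functions. Treat each response function (Balke and Pearl, 1994) and each latent confounder as a cause, and substitute the equations into one another. The result is a mechanism in our sense.

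In this section the outcome is binary, and $p_x(\beta,\eta)=P(Y_x=1)$. There are $k$ source populations, with local distributions $\eta^1,\dots,\eta^k$, and a target with $\eta^*$. The trial in source $j$ reports $p_0^{(j)}$ and $p_1^{(j)}$. The target reports only $p_0^*$, and we seek $p_1^*$.

A quantity is *identified by $k$ trials* if, for Lebesgue-almost every $\theta=(\beta,\eta^1,\dots,\eta^k,\eta^*)$, all parameters that produce the same data give it the same value. The qualification excludes coincidences such as two trials with equal baseline risk.

We say that the *baseline risk can vary* if $f_0$ depends on $H$. Otherwise $p_0^*$ says nothing about $\eta^*$, and transport is possible exactly when $f_1$ is also free of $H$.

### Two trials or never

**DEFINITION.** A mechanism has a *bottleneck* if its shared causes can be split into two groups $B_I$ and $B_J$, either possibly empty, such that

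$$Y_x=c_x(B)+g_x(B_I)\,Z,\qquad x=0,1, \tag{2}$$

where $Z=z(B_J,H)$ takes values in $\{0,1\}$, each $g_x$ takes values in $\{-1,0,1\}$, and each $c_x$ is any function of the shared causes.

In words, the local causes reach the outcome through one binary variable $Z$. Whether $Z$ matters, and in which direction, is decided by shared causes that play no part in producing it. Equation (1) has this form with $Z=H$, since $Y_0=(1-C)H$ and $Y_1=(1-C)B+(1-C)(1-B)H$.

**THEOREM 1.** *Consider a mechanism with a binary outcome whose baseline risk can vary. The following are equivalent.*

*(a) Some number of trials identifies $p_1^*$.*

*(b) For all parameters with $p_0^{(1)}\ne p_0^{(2)}$,*

$$p_1^*=p_1^{(1)}+\frac{p_1^{(2)}-p_1^{(1)}}{p_0^{(2)}-p_0^{(1)}}\,\big(p_0^*-p_0^{(1)}\big). \tag{3}$$

*(c) The mechanism has a bottleneck.*

*If these conditions fail, then for every $k$ and almost every $\theta$ the values of $p_1^*$ compatible with the data contain an interval, even when $\beta$ is known.*

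*Proof.* See Appendix A.2. $\square$

Equation (3) is the formula in Theorem 3 of Cinelli and Pearl, rearranged. That a bottleneck suffices is a form of the proxy argument cited above. The substance of the theorem is that nothing else works. The proof also shows that $Z$ can be taken to be a counterfactual: the untreated outcome a person would have if $B_I$ were set to suitable reference values. This counterfactual takes over the role that $Y_0$ plays in their analysis.

The theorem gives an automatic test. Draw $\beta,\eta^1,\eta^2,\eta^3$ at random, compute six risks exactly from the model, and evaluate

$$\Delta=\big(p_0^{(2)}-p_0^{(1)}\big)\big(p_1^{(3)}-p_1^{(1)}\big)-\big(p_0^{(3)}-p_0^{(1)}\big)\big(p_1^{(2)}-p_1^{(1)}\big).$$

With a bottleneck, $\Delta=0$. Without one, $\Delta$ is a nonzero polynomial of degree at most twice the number $n$ of causes. If each free probability is drawn independently and uniformly from $M$ admissible values, the test errs with probability at most $2n/M$ (Schwartz, 1980).

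The same fact applies when the mechanism is unknown. Outside a null set of parameters, three populations have exactly collinear risks only if the mechanism has a bottleneck.

### When one trial is enough

Transport from a single trial usually assumes that some effect measure stays constant. Call a measure *invariant* if, for every $\beta$, it takes the same value for all $\eta$ at which it is defined.

**THEOREM 2.** *Consider a mechanism with a binary outcome whose baseline risk can vary. One trial identifies $p_1^*$ if and only if one of the eight measures in Table 1 is invariant. If $f_0$ and $f_1$ are both nondecreasing in the local causes, the first four measures exhaust the possibilities.*

*Proof.* See Appendix A.3. $\square$

| Measure | Formula | $Y_0$ | $Y_1$ |
|---|---|---|---|
| Treated risk | $p_1$ | $H$ | $B$ |
| Risk difference | $p_1-p_0$ | $H\wedge B$ | $H\vee\neg B$ |
| Risk ratio | $p_1/p_0$ | $H$ | $H\wedge B$ |
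| Survival ratio | $(1-p_1)/(1-p_0)$ | $H$ | $H\vee B$ |
| Risk sum | $p_1+p_0$ | $H\wedge B$ | $\neg H\wedge B$ |
| First cross ratio | $p_1/(1-p_0)$ | $H$ | $\neg H\wedge B$ |
| Second cross ratio | $(1-p_1)/p_0$ | $H$ | $\neg H\vee B$ |
| Centered ratio | $(2p_1-1)/(2p_0-1)$ | $H$ | $H\oplus B$ |

Table 1: The eight measures, each with a mechanism that makes it invariant. The symbol $\oplus$ denotes exclusive or.

Each measure is needed, as the mechanisms in the table show. Adding causes never produces a ninth. In particular, a constant odds ratio other than one describes a curved relation between $p_0$ and $p_1$, so no mechanism of this kind yields it.

### Identifying probabilities of causation

The probabilities of necessity and of sufficiency in a trial are functions of the joint distribution of $(Y_0,Y_1)$. Monotonicity identifies that distribution by excluding one of the four *response types*, that is, the values of $(Y_0,Y_1)$ (Pearl, 1999; Tian and Pearl, 2000). Koch and Imai (2026) characterize identification under restrictions of this kind. Mechanisms also impose nonlinear restrictions, and the next theorem finds all that succeed from one trial.

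**THEOREM 3.** *Consider a mechanism with a binary outcome, and the joint distribution of $(Y_0,Y_1)$ in the first source population.*

*(i) The first trial alone identifies it if and only if some response type never occurs, or some two of the variables $Y_0$, $Y_1$, $Y_0\oplus Y_1$ are independent for all parameter values.*

*(ii) Suppose that neither condition holds and that the baseline risk can vary. If some number of trials identifies the joint distribution, then the mechanism has a bottleneck and two trials already identify it.*

*Proof.* See Appendix A.4. $\square$

The three independence relations describe the "fans" of Lee and Spekkens (2017), who catalogued the distributions of two binary variables generated by up to four latent bits. Our proof shows that, with any number of causes, the fans are the only non-planar models of dimension two.

Part (ii) is a necessary condition only. With $Y_0=H\wedge B$ and $Y_1=B'\oplus B$, for example, a bottleneck exists, and whether the joint distribution is identified is a further question. Section 2 shows the danger of conflating the two: collinear trials support transport, but do not establish the invariance of probabilities of sufficiency.

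## 4 Baselines with more than two categories

Suppose now that the target reports the distribution of a variable $W=f_0(B,H)$ with $m\ge2$ categories. It may be a graded outcome, a cause of death, or an outcome recorded together with covariates. Let $q$ list its first $m-1$ probabilities, and let $r=E[Y_1]$. Each trial reports $q$ from its control arm and $r$ from its treated arm. We seek $r^*$.

Nonlinear formulas now appear. Let two independent local diseases have prevalences $t_1$ and $t_2$. Let $W$ record the first disease if it is present, otherwise the second if it is present, and otherwise neither. Then $t_1=q_1$ and $t_2=q_2/(1-q_1)$. If each combination of diseases has its own shared risk under treatment, then

$$r=a_0+a_1q_1+a_2q_2+a_3\,\frac{q_2}{1-q_1},$$

with four unknown shared coefficients. Four trials identify $r^*$ and three do not, although three suffice under the assumption of Wu and Mao (2025). With $m-1$ diseases the same construction needs $2^{m-1}$ trials.

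One might expect larger mechanisms to need ever more trials for fixed $m$. They do not. Put

$$N(m)=m\,2^{m-1}-2(m-1),$$

so that $N(2)=2$, $N(3)=8$ and $N(4)=26$. Say that $r^*$ is *finitely identified* if, for almost every $\theta$, only finitely many of its values are compatible with the data.

**THEOREM 4.** *Consider mechanisms whose baseline has $m\ge 2$ categories.*

*(i) Some number of trials finitely identifies $r^*$ if and only if the Jacobians of $q$ and of $(q,r)$ with respect to $\eta$ have the same generic rank. In that case $N(m)$ trials do so.*

*(ii) If some number of trials identifies $r^*$, then $N(m)+1$ trials do so.*

*(iii) For every $m$, there is a mechanism with binary $Y_1$ for which $N(m)$ trials finitely identify $r^*$, while $N(m)-1$ trials leave an interval of values for almost every $\theta$.*

*(iv) Parts (i) and (ii) remain true if some causes have known distributions. With one such cause, the mechanism in (iii) can be chosen so that $N(m)+1$ trials identify $r^*$.*

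*Proof.* See Appendix A.5. $\square$

It is known in other settings that the number of experiments needed can be bounded by the number of unknown parameters (Sontag, 2002), and part (ii) uses a dimension count in that tradition. Here the number of parameters is unbounded. The point is that their effect on the transport formula is confined to $N(m)$ dimensions.

## 5 Conclusions

For known functions of independent, finite-valued causes, the generalization of a binary outcome with varying baseline risk has a complete answer. The target effect can be recovered exactly when there is a bottleneck, two trials then suffice, and one suffices in eight cases. When there is no bottleneck, a richer baseline measurement may help, but more trials will not.

A second lesson is that transporting an effect and identifying probabilities of causation are different achievements. The same pair of equations can deliver the first correctly and the second incorrectly.

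Our results concern identification, not estimation from finite samples. They do not cover constraints that tie the distributions of different causes together, or sources that differ from the target in different sets of causes. Theorems 1–3 also exclude numerical knowledge of the causes. For point identification with $m>2$ we have not found the exact worst case. It lies between $2^{m-1}$ and $N(m)+1$, and is $N(m)$ or $N(m)+1$ when causes with known distributions are allowed.

## A Appendix

### A.1 Preliminaries

As coordinates for the distribution of a cause, use all its probabilities but one. The parameters then range over an open convex set. Every expectation is *multi-affine*: a polynomial of total degree at most one in the coordinates of each cause. A *rival* of a parameter is another parameter with the same data and a different value of the quantity sought.

All exceptional sets below are semialgebraic, so Fubini's theorem and the usual dimension theory apply (Bochnak et al., 1998). We use three standard facts.

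**(F1)** If a product of two nonzero polynomials is multi-affine, then both are multi-affine and no cause occurs in both. This holds because degrees in the coordinates of a cause add.

**(F2)** A multi-affine function is determined by its values at point masses, and attains its extremes over the closed parameter set there. If nonconstant, it is harmonic and has no local extremum, so it is an open map.

**(F3)** Let the data $D$ and a scalar $T$ be polynomial in $\theta$. If appending $T$ raises the generic rank of the Jacobian of $D$, then $T$ takes an interval of values on the level set of $D$ through almost every $\theta$. This is the constant rank theorem. Otherwise the Jacobian criterion gives an identity $\sum_i a_i(D)T^i=0$, with polynomial $a_i$ and leading coefficient not identically zero in $\theta$. Then $T$ takes finitely many values on the level set through almost every $\theta$.

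**LEMMA 1.** *Let $P_0$ and $P_1$ be polynomials of degree at most one in each variable, with $P_0$ nonconstant. If the Jacobian of $(P_0,P_1)$ has rank at most one everywhere, then $P_1=\alpha+sP_0$ for constants $\alpha$ and $s$.*

*Proof.* Choose a variable $t$ that occurs in $P_0$. Write $P_x=A_x+tC_x$, with $A_x$ and $C_x$ free of $t$ and $C_0\neq0$. For every other variable $u$,

$$C_0(\partial_uA_1+t\,\partial_uC_1)=C_1(\partial_uA_0+t\,\partial_uC_0).$$

The coefficient of $t$ shows that $C_1/C_0$ is a constant $s$. The remaining terms show that $A_1-sA_0$ is constant. $\square$

### A.2 Proof of Theorem 1

Suppose (c) holds, and write bars for expectations over $B$. Since $Z$ is independent of $B_I$,

$$p_x=\bar c_x(\beta)+\bar g_x(\beta)\,E[Z]. \tag{4}$$

For fixed $\beta$, all populations therefore lie on one line, which gives (b). Since $p_0^{(1)}\neq p_0^{(2)}$ almost everywhere, (b) gives (a).

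Suppose next that the Jacobian of $(p_0,p_1)$ with respect to $\eta$ has generic rank two. For almost every $\theta$, we can move $\eta^*$ alone so that $p_0^*$ stays fixed and $p_1^*$ sweeps an interval. Thus (a) fails, even when $\beta$ is known. It remains to show that rank at most one implies (c).

Fix a value $h_0$ of $H$ and set

$$D_x(\beta,h)=E_\beta\big[f_x(B,h)-f_x(B,h_0)\big].$$

Whenever $p_0(\beta,\cdot)$ is nonconstant, Lemma 1 makes $D_1(\beta,\cdot)$ a multiple of $D_0(\beta,\cdot)$. When it is constant, $D_0(\beta,\cdot)=0$. Hence, as polynomials in $\beta$,

$$D_1(\cdot,h)\,D_0(\cdot,h')=D_0(\cdot,h)\,D_1(\cdot,h')\qquad\text{for all }h,h'.$$

Choose $h'$ with $D_0(\cdot,h')\neq0$. Write $D_1(\cdot,h')/D_0(\cdot,h')=N_1/N_0$ in lowest terms, taking $N_0=1$ if $N_1=0$. Then $N_0D_1(\cdot,h)=N_1D_0(\cdot,h)$. Unique factorization gives polynomials $G_h$ such that

$$D_x(\cdot,h)=N_x\,G_h,\qquad x=0,1.$$

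Let $I$ be the set of causes occurring in $N_0$ or $N_1$, and let $J$ be the other shared causes. By (F1), all these polynomials are multi-affine and each $G_h$ involves only $J$. By (F2), there is a value $b_I^\circ$ at whose point mass $N_0\ne0$. Rescale so that $N_0(b_I^\circ)=1$. Evaluating at point masses gives

$$f_x(b,h)-f_x(b,h_0)=N_x(b_I)\,G_h(b_J).$$

Define $z(b_J,h)=f_0(b_I^\circ,b_J,h)\in\{0,1\}$. The case $x=0$, $b_I=b_I^\circ$ shows that $G_h(b_J)=z(b_J,h)-z(b_J,h_0)$. Thus (2) holds with

$$g_x=N_x,\qquad c_x(b)=f_x(b,h_0)-g_x(b_I)\,z(b_J,h_0).$$

Finally, $G_{h'}(b_J)=\pm1$ for some $b_J$, so each $g_x$ takes values in $\{-1,0,1\}$. $\square$

### A.3 Proof of Theorem 2

If a listed measure is invariant, equate its source and target values and solve for $p_1^*$. The denominators are nonzero almost everywhere.

Conversely, suppose that one trial identifies $p_1^*$. Theorem 1 gives a bottleneck. Call $\beta$ *regular* if $p_0(\beta,\cdot)$ is nonconstant. The regular values form an open dense set, on which (4) gives

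$$p_1=\alpha(\beta)+s(\beta)\,p_0,\qquad s=\bar g_1/\bar g_0,\qquad\alpha=\bar c_1-s\,\bar c_0.$$

Call $(\beta,\eta)$ *ambiguous* if $\beta$ is regular and some $(\beta',\eta')$, with $\beta'$ regular, gives the same $(p_0,p_1)$ but a different slope. By (F2), for every $\eta^*$ near $\eta$ the baseline $p_0(\beta,\eta^*)$ is also attainable under $\beta'$. The two lines then give different predictions unless $p_0^*=p_0$. Hence the ambiguous parameters form a null set.

**Constant slope.** If $s$ is constant, evaluate $\bar g_1=s\bar g_0$ at a point mass with $g_0\neq0$. This gives $s\in\{0,1,-1\}$. Thus $p_1$, $p_1-p_0$ or $p_1+p_0$ is invariant. Assume from now on that $s$ is nonconstant.

**The intercept is a function of the slope.** Suppose $(\alpha,s)$ had generic rank two. Since $p_0$ varies with $\eta$, the map $(p_0,\alpha,s)$ would have rank three, and so would $(p_0,p_1,s)$. Almost every parameter would then be ambiguous. Therefore the Zariski closure of the image of $(\alpha,s)$ is an irreducible curve.

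Fix all coordinates of $\beta$ except one, $t$, in such a way that $s$ still varies. Both $\bar g_x$ and $\bar c_x$ are affine in $t$. Consequently $t$ is an affine function either of $s$ or of $1/(s-s_0)$, for some constant $s_0$. Substituting in $\alpha=\bar c_1-s\bar c_0$ gives

$$\alpha=\gamma_1-\gamma_0s+\kappa\,\omega(s),\qquad \omega(s)=s^2\quad\text{or}\quad\omega(s)=\frac1{s-s_0}, \tag{5}$$

with constants $\gamma_0,\gamma_1,\kappa$. Two irreducible curves with infinitely many common points coincide. Hence (5) holds as an identity of rational functions of $\beta$.

**The case $\kappa\ne0$ is impossible.** Put $u=s$ in the first case of (5), and $u=1/(s-s_0)$ in the second. Write $\tilde p_x=p_x-\gamma_x$. The equation $p_1=\alpha+sp_0$ becomes

$$u^2-\sigma_1u+\sigma_2=0,$$

where $\kappa(\sigma_1,\sigma_2)$ equals $(-\tilde p_0,-\tilde p_1)$ in the first case and $(\tilde p_1-s_0\tilde p_0,\ \tilde p_0)$ in the second. In both cases $(\sigma_1,\sigma_2)$ is an invertible affine function of $(p_0,p_1)$.

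A rational root of a monic equation with polynomial coefficients is a polynomial. So $u$ and $v=\sigma_1-u$ are polynomials, and $uv=\sigma_2$. The polynomial $u$ is nonconstant. So is $v$, since otherwise $p_0$ would be free of $\eta$. By (F1), they are multi-affine and involve disjoint sets of causes.

Let their ranges over the closed parameter set be $[u_0,u_1]$ and $[v_0,v_1]$. By (F2), each pair $(u_i,v_j)$ is attained at a point mass, where $(p_0,p_1)$ is a corner of the unit square.

Suppose the open intervals $(u_0,u_1)$ and $(v_0,v_1)$ were disjoint. The four points $(u_i+v_j,\ u_iv_j)$ would then be distinct, and would correspond to all four corners. They would form a parallelogram, and so split into two pairs with equal sums. But for the three possible splits, the sums differ in some coordinate by

$$2(u_1-u_0),\qquad 2(v_1-v_0),\qquad (u_1-u_0)(v_1-v_0),$$

and none of these is zero. Hence the open intervals overlap.

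By (F2), the map $(\beta,\eta)\mapsto(u,v)$ is open and onto $(u_0,u_1)\times(v_0,v_1)$. The parameters with regular $\beta$ therefore have an open dense image $\Omega$ in this rectangle. Because the intervals overlap, a nonempty open set of pairs $(u,v)$ has $u\neq v$ and both $(u,v),(v,u)\in\Omega$. Exchanging $u$ and $v$ preserves $(p_0,p_1)$ and changes the slope. This produces a nonempty open set of ambiguous parameters, a contradiction.

**The case $\kappa=0$.** Now $(p_1-\gamma_1)/(p_0-\gamma_0)=s(\beta)$ is invariant, and

$$\bar g_0\,(\bar c_1-\gamma_1)=\bar g_1\,(\bar c_0-\gamma_0) \tag{6}$$

holds identically. Since $s$ is nonconstant, there are values $b_I$ and $b_I'$ at which the vectors $g=(g_0,g_1)$ are linearly independent. Choose $b_J$ such that $z(b_J,\cdot)$ takes both values.

At $(b_I,b_J)$, the points $c=(c_0,c_1)$ and $c+g$ are distinct corners of the unit square, and (6) places $\gamma=(\gamma_0,\gamma_1)$ on the line through them. The same holds at $(b_I',b_J)$. So $\gamma$ lies on two non-parallel lines, each containing a side or a diagonal of the square. It is therefore a corner or the center. These five points give the five ratios in Table 1.

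**Monotone mechanisms.** If $f_0$ and $f_1$ are nondecreasing in $H$, then $s\ge0$. This excludes the constant slope $-1$. For nonconstant $s$, it excludes $\gamma=(1,0)$ and $\gamma=(0,1)$, which force $s\le0$. It also excludes the center, since one of the two lines would then have slope $-1$, making $s$ negative near the corresponding point mass. The first four measures remain. $\square$

### A.4 Proof of Theorem 3

Let $w=P(Y_0=1,Y_1=1)$. The vector $\pi=(p_0,p_1,w)$ gives affine coordinates on the tetrahedron of joint distributions, whose vertices are the response types.

**Part (i).** An absent type gives a linear equation for $w$. Independence of $Y_0$ and $Y_1$ gives $w=p_0p_1$. If $Y_0$ is independent of $Y_0\oplus Y_1$, and $\delta=P(Y_0\ne Y_1)$, then $p_1=p_0+\delta(1-2p_0)$. This determines $\delta$, and hence $w$, unless $p_0=1/2$. That exception is null, because $p_0\in\{0,1\}$ at point masses. The third independence is symmetric.

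For the converse, (F3) shows that $w$ is not identified if $\pi$ has generic rank three in $(\beta,\eta)$. So suppose that all four types occur and that the rank is at most two. The closure of the image contains all four vertices, so it lies in no plane. Lemma 1 then excludes rank at most one.

The Zariski closure $\Sigma$ of the image is thus an irreducible surface. Fix all coordinates except two, $t$ and $t'$, so that the rank is still two. Then $\Sigma$ is the closure of the image of a map

$$(t,t')\mapsto A+tA'+t'A''+tt'A'''.$$

Since $\Sigma$ is not a plane, $A',A'',A'''$ are linearly independent. In the corresponding affine coordinates $(u,v,y)$, the surface is $y=uv$.

As functions of $(\beta,\eta)$, the coordinates $u,v,y$ are multi-affine and nonconstant. By (F1), $u$ and $v$ involve disjoint sets of causes. Rescale them to functions $\lambda$ and $\mu$ with range $[0,1]$. By (F2), the four pairs $(\lambda,\mu)\in\{0,1\}^2$ are attained at point masses. They give distinct points of $\Sigma$, which must be the four vertices.

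Since $\pi$ is affine in each of $\lambda$ and $\mu$, the four types have probabilities

$$(1-\lambda)(1-\mu),\qquad(1-\lambda)\mu,\qquad\lambda(1-\mu),\qquad\lambda\mu$$

in a fixed order. Two different splits of the types into pairs are therefore always independent. The only such splits are those defined by $Y_0$, $Y_1$ and $Y_0\oplus Y_1$.

**Part (ii).** By the preceding argument, $\pi$ has generic rank three. Without a bottleneck, Appendix A.2 shows that $(p_0,p_1)$ has generic rank two in $\eta$. At almost every parameter we can move $(\beta,\eta^1)$ so that $w^{(1)}$ changes while the first trial's results stay fixed. The implicit function theorem lets us adjust the other local distributions to keep the remaining data fixed. So no number of trials identifies $w^{(1)}$.

Now suppose there is a bottleneck and two trials fail. A set of parameters of positive measure, with $p_0^{(1)}\ne p_0^{(2)}$, then has rivals. A rival's shared distributions $\beta'$ define the same line as $\beta$. By (F2), $\beta'$ can reproduce the results of any further trial whose local distribution is close enough to $\eta^1$. Hence $k$ trials fail on a set of positive measure, for every $k$. $\square$

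### A.5 Proof of Theorem 4

Put $F=(q,r)\in\mathbb R^m$ and $N=N(m)$. Let $d\le m-1$ be the generic rank of $\partial_\eta q$. Call a polynomial map *multilinear* if it has degree at most one in each variable. The proofs of (i) and (ii) use only that $F$ is multi-affine, so they also apply when some causes have known distributions.

#### A.5.1 Part (i)

If $\partial_\eta F$ has generic rank $d+1$, moving $\eta^*$ alone produces an interval of values of $r^*$, for every $k$. Assume that its rank is $d$. If $d=0$, then $r$ is free of $\eta$ and one trial suffices, so let $d\ge1$.

Choose $d$ components $\hat q$ of $q$ and $d$ coordinates $t$ of $\eta$ such that $\partial_t\hat q$ is generically invertible. Near a generic point, $r=\varphi(\beta,\hat q)$ for an analytic function $\varphi$. Thus

$$\mathrm dr=\partial_tr\,(\partial_t\hat q)^{-1}\,\mathrm d\hat q+\psi\,\mathrm d\beta,\qquad \psi=\partial_\beta r-\partial_tr\,(\partial_t\hat q)^{-1}\partial_\beta\hat q. \tag{7}$$

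Here $\psi$ is rational in $(\beta,\eta)$ and locally equals $\partial_\beta\varphi(\beta,\hat q)$.

Fix a generic $\beta$, and let $V$ be the span of the row vectors $\psi(\beta,\eta)$ over all $\eta$. We claim that $\dim V\le N$.

By rationality, the values near one generic $\eta$ span $V$. Since $\psi$ depends locally on $\eta$ only through $\hat q$, it suffices to vary $t$ and fix the other coordinates. On this slice, $\hat F=(\hat q,r)$ is a multilinear map $\mathbb R^d\to\mathbb R^{d+1}$. So is its derivative $\delta F=(\delta q,\delta r)$ in any direction $\nu$ of $\beta$. Moreover, $\psi\nu=\Lambda(\delta F)$ as functions of $t$, where

$$\Lambda(\delta F)=\delta r-\partial_tr\,(\partial_t\hat q)^{-1}\delta q.$$

Hence $\dim V\le\operatorname{rank}\Lambda$. The linear map $\Lambda$ acts on the space of multilinear maps, which has dimension $(d+1)2^d$. It annihilates the $2d$ multilinear maps

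$$\partial_i\hat F,\qquad t_i\,\partial_i\hat F,\qquad i=1,\dots,d, \tag{8}$$

where $\partial_i=\partial/\partial t_i$. These are linearly independent because $\partial_t\hat q$ is invertible. Therefore

$$\dim V\le(d+1)2^d-2d\le N.$$

As long as the vectors $\psi(\beta,\eta^j)$ span a proper subspace of $V$, one more generic trial enlarges their span. So $N$ generic trials span $V$, which contains $\psi(\beta,\eta^*)$. By (7), $\mathrm dr^*$ lies in the span of the differentials of the data. Fact (F3) gives finite identification.

#### A.5.2 Part (ii)

Let $K=N+1$, and suppose that $k>K$ trials identify $r^*$. By (i), $\partial_\eta F$ has rank at most $d$ everywhere, and again we may assume $d\ge1$. Let $L$ be the number of coordinates of $\eta$. Let $\Gamma_\beta\subset\mathbb C^m$ be the closure of $F(\beta,\mathbb C^L)$. It is an irreducible variety of dimension at most $d$, with equality for almost every $\beta$. Fix such a $\beta$.

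*Claim.* For almost every $(\eta^1,\dots,\eta^K)$, every $\beta'$ such that $\Gamma_{\beta'}$ contains all the points $F(\beta,\eta^j)$ satisfies $\Gamma_{\beta'}=\Gamma_\beta$.

To prove this, let $\Gamma_{\beta'}$ have dimension $e\le d$. Fixing all but $e$ suitable coordinates of $\eta$ shows that $\Gamma_{\beta'}=\Gamma(G)$, the closure of the complex image of a real multilinear map $G:\mathbb R^e\to\mathbb R^m$ of generic rank $e$.

Consider all tuples $(G,\eta^1,\dots,\eta^K)$ in which $G$ is such a map, $\Gamma(G)\not\supset\Gamma_\beta$, and every $F(\beta,\eta^j)$ lies in $\Gamma(G)$. This set is semialgebraic, because the Zariski and Euclidean closures of a complex polynomial image agree. For each $G$, each $\eta^j$ is confined to a proper algebraic subset. So the set has dimension at most $m2^e+K(L-1)$.

The substitutions $t_i\mapsto a_i+b_it_i$, with $b_i\ne0$, preserve $\Gamma(G)$. They move $G$ through a family of dimension $2e$, since the maps (8), formed from $G$, are independent. Every nonempty fiber of the projection onto $(\eta^1,\dots,\eta^K)$ thus has dimension at least $2e$. The image of the projection has dimension at most

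$$m2^e-2e+K(L-1)\ \le\ N+KL-K\ <\ KL,$$

so it is null. Outside the union of these null sets over $e$, we have $\Gamma_{\beta'}\supset\Gamma_\beta$. Irreducibility and the bound on dimension give equality, which proves the claim.

Now suppose that $K$ trials fail on a set of positive measure. After removing a null set, we may assume that the claim applies, that $F(\beta,\cdot)$ has rank $d$ at $\eta^1$, and that $x=F(\beta,\eta^1)$ is a smooth point of $\Gamma_\beta$. Near $x$, the real points of $\Gamma_\beta$ form a $d$-dimensional manifold $\mathcal X$, and $F(\beta,\cdot)$ covers a neighborhood of $x$ in $\mathcal X$.

Let $\beta'$ belong to a rival. Since $\Gamma_{\beta'}=\Gamma_\beta$, the map $F(\beta',\cdot)$ has generic rank $d$. It also takes the value $x$. Its image therefore contains open subsets of $\mathcal X$ arbitrarily close to $x$. Consequently there is a nonempty open set of $\eta$ for which $F(\beta,\eta)$ is also attainable under $\beta'$. The rival survives any further trials chosen from this set. So $k$ trials fail on a set of positive measure, a contradiction.

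#### A.5.3 Part (iii)

Let $d=m-1$. Take binary local causes $H_1,\dots,H_d$ with probabilities $t_1,\dots,t_d$. For each $h\in\{0,1\}^d$, take a shared cause $(U_h,U'_h)$ with values in $\{1,\dots,m\}\times\{0,1\}$. Set

$$W=U_H,\qquad Y_1=U'_H.$$

The map $\beta\mapsto F(\beta,\cdot)$ is affine and covers an open subset of the space of all multilinear maps $\mathbb R^d\to\mathbb R^{d+1}$. The matrix $\partial_tq$ is generically invertible, so $N$ trials give finite identification by (i). Every multilinear $\delta F$ is now a derivative with respect to $\beta$, so $\dim V=\operatorname{rank}\Lambda$. We show that, for generic $F$, the maps (8) span the kernel of $\Lambda$.

An element of the kernel has the form

$$\delta F=\sum_{i=1}^d\xi_i\,\partial_iF,\qquad \xi=(\partial_tq)^{-1}\delta q, \tag{9}$$

with rational $\xi_i$.

First, the $\xi_i$ are polynomials. For each $t\in\mathbb C^d$, the map $F\mapsto\partial_tF(t)$ is linear and onto the $(d+1)\times d$ matrices. Among these, the matrices of rank less than $d$ have codimension two. For generic $F$, the points $t$ at which the rank drops therefore have codimension at least two. The maximal minors of $\partial_tF$ then have no common nonconstant divisor. By Cramer's rule, the reduced denominator of $\xi_i$ divides every one of them, so it is constant.

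Second, fix $j$ and write $F=A+t_jC$, with $A$ and $C$ free of $t_j$. For generic $F$, the $d$ vectors $C$ and $\partial_iC$, $i\neq j$, are linearly independent over the rational functions. Indeed, they are independent when $C=(1,(t_i)_{i\neq j},0)$.

For $\xi\neq0$, let $e$ be the least integer such that, in the variable $t_j$, the degree of $\xi_j$ is at most $e+1$ and the degree of every other $\xi_i$ is at most $e$. Suppose $e\ge1$. The coefficient of $t_j^{e+1}$ on the left of (9) is zero, so

$$\xi_j^{[e+1]}\,C+\sum_{i\ne j}\xi_i^{[e]}\,\partial_iC=0,$$

where brackets denote coefficients of powers of $t_j$. Independence forces all these coefficients to vanish, contradicting the choice of $e$. Thus $e\le0$ for every $j$, which means that $\xi_i=a_i+b_it_i$.

It follows that $\dim V=m2^d-2d=N$. With $N-1$ trials, a generic $\psi(\beta,\eta^*)$ lies outside the span of the vectors $\psi(\beta,\eta^j)$. Since $(\beta,q^{(1)},\dots,q^{(N-1)},q^*)$ are local coordinates on the parameter set, (7) shows that $\mathrm dr^*$ lies outside the span of the differentials of the data. Fact (F3) gives an interval.

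#### A.5.4 Part (iv)

Add a cause with a known distribution to the last mechanism. With probability $\varepsilon$, it leaves $W=U_H$. Otherwise it selects $i\in\{1,\dots,d\}$ uniformly, and sets $W=i$ if $H_i=1$ and $W=m$ if $H_i=0$. Then

$$q=(1-\varepsilon)\,t/d+\varepsilon\,\tilde q(\beta,t),$$

where $\tilde q$ is the previous baseline map. The maps $F(\beta,\cdot)$ still cover an open set of multilinear maps, so $N-1$ trials still leave an interval.

The coefficients of $\tilde q$ are bounded uniformly in $\beta$. For small $\varepsilon$, the map $t\mapsto d\cdot q(\beta,t)$ is thus uniformly $C^1$-close to the identity on $[-1,2]^d$. It is an analytic diffeomorphism onto a set containing $(-\frac12,\frac32)^d$, and it sends $[0,1]^d$ into that cube. Hence $r=\varphi_\beta(q)$, where all the functions $\varphi_\beta$ are analytic on one connected open set that contains every attainable baseline.

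With $N+1$ generic trials, the claim in A.5.2 gives $\Gamma_{\beta'}=\Gamma_\beta$ for every compatible $\beta'$. The graphs of $\varphi_\beta$ and $\varphi_{\beta'}$ lie in this variety and pass through the first trial's results, which form a smooth point. They coincide near that point, and therefore everywhere by analyticity. Thus $r^*$ is identified. $\square$
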